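# A Tractable Restricted LGG for Clauses of Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a set of function-free clauses can be enlarged to a set of bounded treewidth in which least general generalizations (LGGs) exist. For every fixed $k\ge1$, the clauses of pathwidth at most $k$ lie in such a set of treewidth $2k$, and $2k$ is optimal. With a succinct representation of the members of this set, both the LGG of two members and θ-subsumption take polynomial time. Conversely, consider a set of constant-free clauses with finitely many non-unary predicates that is closed under changing unary literals and contains all two-variable clauses over its predicates. It has such an enlargement only if it has bounded pathwidth.

## 1 Introduction

Bottom-up relational learning rests on two operations: forming a *least general generalization* (LGG) [17] and testing coverage by θ-subsumption. The test is polynomial for hypotheses of bounded treewidth [6], but LGG does not preserve treewidth. *Bounded LGG* w.r.t. a set $\mathcal X$ [13] only has to be at least as specific as the generalizations that come from $\mathcal X$, yet it too may leave $\mathcal X$. Kuželka and Ramon [12] asked for a restricted LGG that stays inside its set. They proved that none exists for clauses of bounded size (at least four atoms) or of treewidth 1, and they left treewidth $k>1$ open. The positive result they contrast this with is that of Horváth and Turán [11] for forests of rooted directed trees.

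A learner, however, does not need $\mathcal X$ itself to have an LGG operator. It is enough that $\mathcal X$ lies in *some* tractable set that has one. We show that such a set often exists, and that pathwidth is the deciding parameter. All clauses below are function-free.

- For each fixed $k\ge1$ there is a decidable set $\mathcal Y_k$ of clauses of treewidth at most $2k$ that contains all clauses of pathwidth at most $k$ and has an LGG operator. Its members have succinct names on which binary LGG and exact θ-subsumption take polynomial time (Theorem 2).
- Let $\mathcal X$ be a set of constant-free clauses with finitely many non-unary predicates, closed under changing unary literals and containing all two-variable clauses over its predicates. Then $\mathcal X$ lies in a set of bounded treewidth with an LGG operator if and only if it has bounded pathwidth. If FPT ≠ W[1], the same holds for recursively enumerable supersets with polynomial-time θ-subsumption (Theorem 4).
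- No set of bounded treewidth that contains all treewidth-1 clauses has an LGG operator, even over one fixed finite vocabulary (Theorem 5). This settles the case left open in [12].
- The bound $2k$ cannot be lowered, and the succinct names cannot be replaced by explicit clauses of polynomial size (Theorems 6 and 7).

The closest earlier work outside ILP concerns overapproximations of conjunctive queries. Barceló, Romero and Zeume [3] showed that a best overapproximation of bounded hypertreewidth may fail to exist, while an *infinite* one always exists and can be evaluated by a pebble game. The same kind of game underlies [1,2], and its analogues for pathwidth [5,16] also correspond to infinite families of queries. The difficulty here is to obtain *finite* clauses that are nevertheless closed under LGG.

## 2 Preliminaries

**Graphs.** Graphs are finite, simple and undirected. A *tree decomposition* of $G$ assigns a bag $X_z\subseteq V(G)$ to every node $z$ of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* $\mathrm{tw}(G)$ is the least width of a tree decomposition, and *pathwidth* is defined in the same way with paths in place of trees. We use the following facts (see [7]).

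- (G1) Treewidth does not increase under taking minors, and it is at least the minimum degree. The $m\times m$ grid has treewidth $m$ for $m\ge 2$.
- (G2) A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components with at most half of the vertices each.
- (G3) If a class of graphs has unbounded pathwidth, then every forest is a minor of one of its members [18].
- (G4) A *bramble* is a family of connected vertex sets in which the union of any two is connected. Every graph $H$ has a bramble such that each set of at most $\mathrm{tw}(H)$ vertices is disjoint from one of its members [20].

**Clauses.** A clause is a finite set of literals whose arguments are variables or constants. Predicates have positive arity, and we regard the sign of a literal as part of its predicate. We write $\|C\|\ge 1$ for the length of a standard binary encoding of $C$. We write $C\preceq D$, and say that $C$ *subsumes* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. Mutual subsumption is written $C\approx D$.

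The Gaifman graph $G(C)$ has vertex set $vars(C)$, and two variables are adjacent if they share a literal. Decompositions and widths of $C$ are those of $G(C)$. In any tree decomposition, the variables of a literal lie together in some bag. The sets of clauses of pathwidth at most $k$ and of treewidth at most $k$ are denoted by $\mathcal P_k$ and $\mathcal T_k$.

**Least general generalization.** We write $A\times B$ for Plotkin's LGG. It is computable in polynomial time, and $C\preceq A\times B$ holds exactly when $C\preceq A$ and $C\preceq B$. We write $A\sqcup B$ for the union after renaming variables apart. It subsumes $E$ exactly when both $A$ and $B$ do.

**Definition 1 ([12,13]).** *A clause $D$ is a* bounded LGG *of $A_1,\dots,A_n$ w.r.t. $\mathcal X$ if $D$ subsumes every $A_i$, and every $C\in\mathcal X$ that subsumes every $A_i$ subsumes $D$. If $D$ and all $A_i$ belong to $\mathcal X$, then $D$ is an* LGG in $\mathcal X$. *The set $\mathcal X$* has an LGG operator *if any two of its members have an LGG in $\mathcal X$.*

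In the last case, any finite nonempty family of members has an LGG in $\mathcal X$. Note also that an LGG in $\mathcal Y$ is a bounded LGG w.r.t. every subset of $\mathcal Y$.

**Unravellings.** For $S\subseteq vars(P)$, let $P[S]$ consist of the literals of $P$ all of whose variables are in $S$. Given $w$ and $r$, consider the tree whose nodes are the sequences of length at most $r$ of subsets of $vars(P)$ of size at most $w+1$. The children of a node are its extensions by one set. The *label* $S(t)$ of a node $t$ is its last set, and the root has label $\emptyset$.

Define a renaming $\sigma_t$ on $S(t)$ from the root downwards. If $v$ is also in the label of the parent $t'$, then $v\sigma_t=v\sigma_{t'}$. Otherwise $v\sigma_t$ is a fresh variable. The *unravelling* of $P$ is
$$U_w^r(P)=\bigcup_t P[S(t)]\sigma_t .$$
This construction and the next lemma are standard in substance (cf. [1,3,6]).

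**Lemma 1.** *Fix $w$.*

1. *$U_w^r(P)\preceq P$, and $U^r_w(P)$ has a rooted tree decomposition of width at most $w$ and height at most $r$ with an empty root bag.*
2. *If $C$ has such a decomposition and $C\preceq P$, then $C\preceq U_w^r(P)$.*
3. *Given $P$, $E$ and $r$, one can decide $U_w^r(P)\preceq E$ in time polynomial in $\|P\|+\|E\|$. The answer is the same for all $r\ge\beta(P,E)$, where $\beta(P,E)=\big((|vars(P)|+1)(|terms(E)|+1)\big)^{w+1}$.*

*Proof.* For (1), send each copy of a variable to its original, and take the bags $S(t)\sigma_t\cap vars(U^r_w(P))$.

For (2), let $C\theta\subseteq P$ and put $S_z=X_z\theta\cap vars(P)$. Let $t_z$ be the sequence of these sets along the path from the root to $z$, omitting the root. Send $x\in X_z$ to $x\theta\sigma_{t_z}$. If $x$ lies in two adjacent bags, then $x\theta$ is a constant or lies in both labels, so the image is well defined. A literal with variables in $X_z$ is sent into $P[S_z]\sigma_{t_z}$.

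For (3), let $H_0(S)$ be the set of maps $h:S\to terms(E)\cup\{*\}$ with $P[S]h\subseteq E$, where $*$ is a dummy value. Let $H_{i+1}(S)$ consist of those $h\in H_0(S)$ such that, for every label $S'$, some $h'\in H_i(S')$ agrees with $h$ on $S\cap S'$. By induction, $h\in H_i(S)$ exactly when $h$ extends to the $i$ levels below a node labelled $S$. Hence $U_w^r(P)\preceq E$ exactly when $H_r(\emptyset)\neq\emptyset$. The sets decrease with $i$ and have total size at most $\beta(P,E)$, so they stabilize within that many rounds. □

Parts (1) and (2) give a rule that we use repeatedly:
$$U_w^r(P)\preceq Q\ \text{ and }\ r\le r'\quad\Longrightarrow\quad U_w^r(P)\preceq U_w^{r'}(Q).\tag{1}$$

## 3 A Bounded LGG of Treewidth $2k$

In this section and the next, $k\ge1$ is fixed and $U^r$ means $U^r_{2k}$. Put
$$\rho(P)=(|vars(P)|+1)^{2k},\qquad K(P)=U^{\rho(P)}(P).$$

A clause $P$ may have infinitely many inequivalent generalizations of pathwidth $k$, with decompositions of unbounded length. We show that all of them fold into the single finite clause $K(P)$.

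The case $k=1$ gives the idea. A path-shaped generalization of $P$ is a walk in $P$. Erasing loops turns the walk into a simple path with closed walks attached. A closed walk in turn splits into simple cycles carrying closed walks that avoid its base point. The result is a cactus of bounded depth, which has treewidth 2. This recursion is a relative of the classical conversion of automata into regular expressions [15].

**Theorem 1.** *If $C\in\mathcal P_k$ and $C\preceq P$, then $C\preceq K(P)$. Consequently, for arbitrary clauses $A_1,\dots,A_n$, the clause $K(A_1\times\dots\times A_n)$ is a bounded LGG w.r.t. $\mathcal P_k$ of treewidth at most $2k$.*

*Proof.* Let $C\theta\subseteq P$. Let $X_1,\dots,X_m$ be a path decomposition of $C$ of width at most $k$ in which consecutive bags are distinct. Put
$$B_i=X_i\theta\cap vars(P),\qquad Z_i=(X_i\cap X_{i+1})\theta\cap vars(P)\quad(1\le i<m),$$
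where $B_i$ is defined for $1\le i\le m$, and put $Z_0=Z_m=\emptyset$. Then $|B_i|\le k+1$, $|Z_i|\le k$ and $Z_{i-1}\cup Z_i\subseteq B_i$.

We work in the tree that defines $K(P)$. Two nodes *agree on* $Z$ if both labels contain $Z$ and their renamings coincide on $Z$. Call an interval $[a,b]$ *closed* if $Z_a=Z_b$. Let $t$ be a node with $Z_a\subseteq S(t)$. A *lift of $[a,b]$ at $t$* is a sequence of nodes $t_{a+1},\dots,t_b$ with $B_i\subseteq S(t_i)$ such that the consecutive pairs in
$$t,\ t_{a+1},\ \dots,\ t_b,\ t$$
agree on $Z_a,Z_{a+1},\dots,Z_b$ respectively. For $a=b$ the empty sequence is a lift.

*Claim.* Let $[a,b]$ be closed, with at most $d$ distinct sets among $Z_a,\dots,Z_b$. If $Z_a\subseteq S(t)$ and there are at least $d^2$ levels below $t$, then $[a,b]$ has a lift at $t$.

We use induction on $d$. Cut the interval at every index $i$ with $Z_i=Z_a$. Lifts at $t$ of the pieces concatenate to a lift at $t$ of the whole. So we may assume that $a<b$ and that $Z_i\ne Z_a$ for $a<i<b$.

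Put $b_0=a$, and for $j=1,2,\dots$ put $a_j=b_{j-1}+1$. If $a_j=b$, stop and set $q=j$. Otherwise let $b_j$ be the largest $i<b$ with $Z_i=Z_{a_j}$. The sets $Z_{a_1},\dots,Z_{a_{q-1}}$ are distinct and differ from $Z_a$, so $q\le d$.

Let $u_0=t$, and for $1\le j\le q$ let $u_j$ be the child of $u_{j-1}$ labelled $Z_a\cup B_{a_j}$. This label has at most $2k+1$ elements, so the child exists. Set $t_{a_j}=u_j$. For $j<q$, the interval $[a_j,b_j]$ is closed and has at most $d-1$ distinct sets. Moreover $Z_{a_j}\subseteq S(u_j)$, and there are at least $d^2-d\ge(d-1)^2$ levels below $u_j$. By induction, $[a_j,b_j]$ has a lift at $u_j$, which supplies $t_{a_j+1},\dots,t_{b_j}$.

It remains to check agreement at $a$, at $b$ and at each $b_j$. The set $Z_a$ lies in the labels of all of $u_0,\dots,u_q$, so both $t_{a+1}=u_1$ and $t_b=u_q$ agree with $t$ on it. For $1\le j<q$, the node $t_{b_j}$ agrees with $u_j$ on $Z_{b_j}=Z_{a_j}$. This set lies in $B_{a_j}\cap B_{a_{j+1}}$, so $u_j$ agrees on it with $u_{j+1}=t_{b_j+1}$. The claim follows.

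There are at most $(|vars(P)|+1)^k$ possible sets $Z_i$, so $[0,m]$ has a lift $t_1,\dots,t_m$ at the root. Send $x\in X_i$ to $x\theta\sigma_{t_i}$. This is well defined because $t_i$ and $t_{i+1}$ agree on $Z_i$. A literal with variables in $X_i$ is sent into $P[S(t_i)]\sigma_{t_i}$. Thus $C\preceq K(P)$. The second statement follows from this and Lemma 1(1). □

## 4 LGGs in a Set Containing All Pathwidth-$k$ Clauses

Theorem 1 does not yet give an LGG in a set. Once the clauses $K(Q)$ are admitted as hypotheses, they become competing generalizations of other clauses $P$. Their depths are unbounded, and one finite clause has to be at least as specific as all of them. The main result of this paper is that this can be arranged without losing efficiency.

**Theorem 2.** *Fix $k\ge1$. There are a decidable set $\mathcal Y_k$ with $\mathcal P_k\subseteq\mathcal Y_k\subseteq\mathcal T_{2k}$ and a computable map $M$ from arbitrary clauses into $\mathcal Y_k$ with the following properties.*

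1. *$M(Q)\preceq Q$, and every $C\in\mathcal Y_k$ with $C\preceq Q$ satisfies $C\preceq M(Q)$.*
2. *$M(C)\approx C$ for every $C\in\mathcal Y_k$.*
3. *$M(Q_1\times Q_2)$ is an LGG of $M(Q_1)$ and $M(Q_2)$ in $\mathcal Y_k$. In particular, $\mathcal Y_k$ has an LGG operator.*
4. *Given clauses $Q$ and $E$, both $M(Q)\preceq E$ and $M(Q)\preceq M(E)$ can be decided in time polynomial in $\|Q\|+\|E\|$.*

We call $Q$ a *name* of $M(Q)$. Up to equivalence, every member of $\mathcal Y_k$ is its own name. On names, LGG is Plotkin's product, and coverage and generality can be tested without writing $M(Q)$ out.

For the proof, let
$$I(P)=\{C\in\mathcal P_k: C\preceq P\}.$$
We have $I(P\times Q)=I(P)\cap I(Q)$, and Theorem 1 gives $I(K(P))=I(P)$. We first show that these sets can be compared quickly when one of the clauses is tiny.

**Lemma 2.** *The inclusion $I(Q)\subseteq I(P)$ can be decided in time polynomial in $\|Q\|+2^{(\|P\|+1)^{k+1}}$.*

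*Proof.* Consider the tree defining $U^r_k(Q)$, with no bound on $r$. For a node $t$, let $W_t$ be the union of $Q[S(t')]\sigma_{t'}$ over the nodes $t'$ on the path from the root to $t$. Each $W_t$ is in $I(Q)$. Conversely, each member of $I(Q)$ subsumes some $W_t$: apply the proof of Lemma 1(2) to a path decomposition rooted at an empty bag added at one end. Hence the inclusion holds exactly when every $W_t$ subsumes $P$.

Give $t$ the state $(S,H)$, where $S=S(t)$ and $H$ is the set of maps $S\to terms(P)\cup\{*\}$ of the form $v\mapsto v\sigma_t\theta$ with $W_t\theta\subseteq P$. The child labelled $S'$ has state $(S',H')$, where $H'$ consists of the maps $h'$ with $Q[S']h'\subseteq P$ that agree on $S\cap S'$ with a member of $H$. There are at most $(\|Q\|+1)^{k+1}\,2^{(\|P\|+1)^{k+1}}$ states. The inclusion holds exactly when no state with $H=\emptyset$ is reachable. □

**The construction.** We define thresholds $0=s_0<1=s_1<s_2<\cdots$. A clause $P$ has *level* $j$ if $s_{j-1}<\|P\|\le s_j$. Together with the thresholds we define
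$$\begin{aligned}
F_j(Q)&=\{P:\ \|P\|\le s_j \text{ and } I(Q)\subseteq I(P)\},\\
R_j(Q)&=Q\times\prod_{P\in F_j(Q)}D(P),\\
D(P)&=K(R_{j-1}(P))\quad\text{for $P$ of level } j.
\end{aligned}$$
If $F_j(Q)$ is empty, then $R_j(Q)=Q$. In particular $R_0(Q)=Q$.

The thresholds are running times, as in Ladner's delayed diagonalization [14]. Fix an algorithm that works in stages. Stage $j\ge1$ receives $s_j$ and the output of the earlier stages, and does three things.

- It writes out $D(P)$ for every $P$ of level $j$. This is effective by Lemma 2.
- It writes out $\prod_{P\in F}D(P)$ for every nonempty set $F$ of clauses of length at most $s_j$.
- It idles for at least $2^{(s_j+1)^{k+1}}$ steps, and for at least $\rho(R_{j-1}(P))$ steps for every $P$ of level $j$.

Let $s_{j+1}$ be $s_j$ plus the number of steps of stage $j$.

**Lemma 3.** *The following hold for all clauses $P$, $Q$ and all $j\ge 0$.*

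1. *$R_{j+1}(Q)\preceq R_j(Q)\preceq Q$.*
2. *$I(R_j(Q))=I(Q)$ and $I(D(P))=I(P)$.*
3. *If $P$ has level $j+1$, then $D(P)\preceq U^{s_{j+2}}(R_j(P))$.*
4. *$R_j(Q)$ is computable in time polynomial in $\|Q\|+s_{j+1}$, and $\min(s_j,\tau)$ is computable in time polynomial in $j+\tau$. The polynomials do not depend on $j$.*

*Proof.* Part (1) holds because $F_j(Q)\subseteq F_{j+1}(Q)$.

Part (2) follows by induction. If $I(D(P))=I(P)$ for all $P$ of level at most $j$, then every extra factor $D(P)$ of $R_j(Q)$ satisfies $I(Q)\subseteq I(D(P))$. Hence $I(R_j(Q))=I(Q)$. Theorem 1 then gives $I(D(P))=I(P)$ for $P$ of level $j+1$.

Part (3) holds because stage $j+1$ ensures $s_{j+2}\ge\rho(R_j(P))$.

For part (4), the case $j=0$ is trivial. Otherwise, rerun stages $1,\dots,j$. There are at most $2^{s_j+1}\le s_{j+1}$ candidates for membership in $F_j(Q)$. By Lemma 2, each is tested in time polynomial in $\|Q\|+s_{j+1}$. The required product of the clauses $D(P)$ was written out in stage $j$, so it has length at most $s_{j+1}$. One binary product with $Q$ completes the computation. To find $\min(s_j,\tau)$, run the stages for at most $\tau$ steps. □

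*Proof (of Theorem 2).* For $Q$ of level $L$, define
$$M_j(Q)=U^{s_{j+2}}(R_j(Q)),\qquad M(Q)=M_0(Q)\sqcup\dots\sqcup M_{L-1}(Q).$$
The map $M$ is computable, $M(Q)$ has treewidth at most $2k$, and $M(Q)\preceq Q$. By Lemma 3(3),
$$D(Q)\preceq M_{L-1}(Q)\preceq M(Q).\tag{2}$$
Together with Lemma 3(2), this gives $I(M(Q))=I(Q)$.

The key property is
$$M(Q)\preceq P\quad\Longrightarrow\quad M(Q)\preceq M(P).\tag{3}$$
Assume $M(Q)\preceq P$. Then $I(Q)=I(M(Q))\subseteq I(P)$. Let $L'$ be the level of $P$. We show that each part $M_j(Q)$ of $M(Q)$ subsumes $M(P)$.

- Suppose $j\ge L'$. Then $P\in F_j(Q)$, so $M_j(Q)\preceq R_j(Q)\preceq D(P)\preceq M(P)$ by (2).
- Suppose $j<L'$. Since $I(Q)\subseteq I(P)$, we have $F_j(P)\subseteq F_j(Q)$. So $M_j(Q)$ subsumes $D(P')$ for every $P'\in F_j(P)$. It also subsumes $P$, and hence $R_j(P)$. Rule (1) gives $M_j(Q)\preceq M_j(P)$, which is a part of $M(P)$.

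This proves (3). Now define
$$\mathcal Y_k=\{C\in\mathcal T_{2k}: C\preceq M(C)\}.$$
This set is decidable. It contains every $C\in\mathcal P_k$, because $C\in I(C)=I(M(C))$. It contains every $M(Q)$, by (3) with $P=M(Q)$. Property 2 is immediate from the definition.

For property 1, let $C\in\mathcal Y_k$ and $C\preceq Q$. Then $M(C)\preceq Q$, so $C\preceq M(C)\preceq M(Q)$ by (3).

For property 3, note that $M(Q_1\times Q_2)$ subsumes each $Q_i$, and hence each $M(Q_i)$ by (3). If $C\in\mathcal Y_k$ subsumes both $M(Q_i)$, then it subsumes $Q_1\times Q_2$. By property 1 it subsumes $M(Q_1\times Q_2)$.

It remains to prove property 4. By (3) and $M(E)\preceq E$, the two tests are equivalent, so we decide $M(Q)\preceq E$. Find the level $L\le\|Q\|$ of $Q$ by Lemma 3(4). Once $R_j(Q)$ is available, Lemma 1(3) lets us test $M_j(Q)\preceq E$ using the depth $\min(s_{j+2},\beta(R_j(Q),E))$. If $L=1$, we are done, as $R_0(Q)=Q$.

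Let $L\ge2$. For $j\le L-2$ we have $s_{j+1}<\|Q\|$, so $R_j(Q)$ is computable in polynomial time. Test these parts, and reject if one of them fails. Only $M_{L-1}(Q)$ remains. The number $\beta=\beta(R_{L-2}(Q),E)$ is polynomial in the input length, so we can decide whether $s_L<\beta$.

- If $s_L<\beta$, then $R_{L-1}(Q)$ is computable in polynomial time by Lemma 3(4), and we test the last part directly.
- If $s_L\ge\beta$, we accept. Indeed, we already know that $M_{L-2}(Q)=U^{s_L}(R_{L-2}(Q))$ subsumes $E$. By Lemma 1(3), so does $U^{s_{L+1}}(R_{L-2}(Q))$. By Lemma 3(1) and rule (1), $M_{L-1}(Q)$ subsumes the latter clause. □

The set $\mathcal Y_k$ is also closed under $\sqcup$. If $C,C'\in\mathcal Y_k$, then both subsume $M(C\sqcup C')$ by property 1. So the equivalence classes of $\mathcal Y_k$ form a lattice.

## 5 No Bounded-Treewidth LGGs for Label-Closed Sets of Unbounded Pathwidth

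We now turn to the converse. We call unary predicates *labels* and assume that there are infinitely many of them.

**Definition 2.** *A set $\mathcal X$ of constant-free clauses is* label-closed *if its clauses use only a finite set $\Sigma$ of non-unary predicates and, along with any clause $C$, it contains every constant-free clause with the same variables and the same non-unary literals as $C$.*

Thus membership depends on the relational shape of a clause and not on the attributes of its variables. Any restriction on Gaifman graphs gives an example, and so do restrictions that involve the directions or types of edges.

Fix $\Sigma$ and $n\ge1$, and take labels $\ell_{j,b}$ for $1\le j\le n$ and $b\in\{0,1\}$. For $1\le i\le n$, let $A_i$ be the clause on two variables $x_0,x_1$ consisting of

- all literals over $\Sigma$ with arguments in $\{x_0,x_1\}$,
- the literals $\ell_{i,0}(x_0)$ and $\ell_{i,1}(x_1)$, and
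- the literals $\ell_{j,b}(x_0)$ and $\ell_{j,b}(x_1)$ for all $j\neq i$ and both values of $b$.

Put $N=2^n$. Plotkin's LGG of $A_1,\dots,A_n$ has $N$ variables. We call the elements of $\{0,1\}^n$ *colours*.

**Lemma 4.** *Let $\mathcal X$ be label-closed, and let $D$ be a bounded LGG of $A_1,\dots,A_n$ w.r.t. $\mathcal X$. Then $G(D)$ has a colouring $\gamma$ with the following property. For every $C\in\mathcal X$ and every colouring $c$ of $G(C)$, not necessarily proper, some colour-preserving map $f:vars(C)\to vars(D)$ sends adjacent vertices to equal or adjacent vertices.*

*Proof.* The clause $D$ is constant-free, as it subsumes $A_1$. Choose $\theta_i$ with $D\theta_i\subseteq A_i$, and define $\gamma(y)_i=b$ when $y\theta_i=x_b$. Replace the unary literals of $C$ by $\ell_{j,c(v)_j}(v)$ for all $v$ and $j$. The resulting clause $C'$ is in $\mathcal X$, and it subsumes $A_i$ via $v\mapsto x_{c(v)_i}$. Hence $C'f\subseteq D$ for some $f$. Since $\ell_{i,c(v)_i}(f(v))\in D$, the definition of $A_i$ forces $\gamma(f(v))_i=c(v)_i$. Finally, variables that share a literal have images that share a literal. □

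For a graph $H$, an *$H$-tree* is a finite tree with a colouring by $V(H)$ in which adjacent vertices have adjacent colours. Let $G$ be a graph coloured by $V(H)$. An $H$-tree $T$ *appears* in $G$ if each $v\in V(T)$ can be assigned a nonempty connected set $Y_v\subseteq V(G)$, all of the colour of $v$, so that an edge joins $Y_u$ and $Y_v$ whenever $uv\in E(T)$. The sets need not be disjoint.

The proof of the next lemma extracts a locally surjective homomorphism (see [4]) and then lifts a bramble along it. We do not claim the second step as new.

**Lemma 5.** *If every $H$-tree appears in $G$, then $\mathrm{tw}(G)\ge\mathrm{tw}(H)$.*

*Proof.* Contract every component of every colour class of $G$. This gives a minor $G^*$, with colouring $\gamma$, to which every $H$-tree has a colour-preserving homomorphism. Call a vertex $x$ of $G^*$ *good* if every rooted $H$-tree with root colour $\gamma(x)$ has such a homomorphism sending the root to $x$.

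For each vertex that is not good, choose a rooted tree witnessing this. For a colour $a$, let $T_a$ be obtained by identifying the roots of all witnesses of root colour $a$. If there are none, let $T_a$ be a single vertex of colour $a$. The root of $T_a$ can only be mapped to a good vertex. So every colour has a good vertex.

If $x$ is good and $a$ is adjacent to $\gamma(x)$, attach $T_a$ to a new root of colour $\gamma(x)$ and map this root to $x$. We see that $x$ has a good neighbour of colour $a$. Hence every walk in $H$ that starts at $\gamma(x)$ lifts to a walk of good vertices that starts at $x$.

Suppose that $G^*$ has a rooted tree decomposition with bags $X_z$ of size at most $\mathrm{tw}(H)$. Take the bramble from (G4), and for each $z$ choose a member $B_z$ disjoint from $\gamma(X_z)$. Call $z$ *occupied* if a good vertex with colour in $B_z$ occurs in a bag of the subtree rooted at $z$. The root is occupied.

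Let $z$ be occupied, with witness $x$. As $x\notin X_z$, it occurs in the subtree of a child $z'$. The set $B_z\cup B_{z'}$ is connected and disjoint from $\gamma(X_z\cap X_{z'})$. Take a walk inside it from $\gamma(x)$ to $B_{z'}$, and lift it starting at $x$. The lifted walk avoids the separator $X_z\cap X_{z'}$, so its last vertex also occurs in the subtree of $z'$. Thus every occupied node has an occupied child, which is impossible in a finite tree. Hence $\mathrm{tw}(G)\ge\mathrm{tw}(G^*)\ge\mathrm{tw}(H)$. □

**Theorem 3.** *Let $\mathcal X$ be a label-closed set of unbounded pathwidth. Then every bounded LGG of $A_1,\dots,A_n$ w.r.t. $\mathcal X$ has treewidth at least $2^n-1$.*

*Proof.* Let $D$ be such a bounded LGG, let $H$ be the complete graph on the $N$ colours, and let $T$ be an $H$-tree. By (G3), $T$ is a minor of $G(C)$ for some $C\in\mathcal X$. Give each branch set the colour of its vertex of $T$, and colour the remaining variables arbitrarily. The images of the branch sets under the map of Lemma 4 show that $T$ appears in $G(D)$. Lemma 5 gives $\mathrm{tw}(D)\ge N-1$. □

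On these examples, then, no bounded LGG has smaller treewidth than Plotkin's. We can now state the classification.

**Theorem 4.** *Let $\mathcal X$ be a label-closed set that contains all constant-free clauses with at most two variables over its predicates. The following are equivalent.*

1. *$\mathcal X$ has bounded pathwidth.*
2. *$\mathcal X$ is contained in a set of bounded treewidth that has an LGG operator.*
3. *There is a $w$ such that every finite nonempty family of members of $\mathcal X$ has a bounded LGG w.r.t. $\mathcal X$ of treewidth at most $w$.*

*If* FPT ≠ W[1], *they are also equivalent to the following.*

4. *$\mathcal X$ is contained in a recursively enumerable set $\mathcal Y$ that has an LGG operator and for which $C\preceq E$ is decidable in polynomial time, given $C\in\mathcal Y$ and an arbitrary clause $E$.*

*Proof.* Theorem 2 shows that (1) implies (2). It also shows that (1) implies (4), since subsumption by clauses of bounded treewidth is polynomial [6]. An LGG in a superset of $\mathcal X$ is a bounded LGG w.r.t. $\mathcal X$, so (2) implies (3). The clauses $A_i$ belong to $\mathcal X$, so (3) implies (1) by Theorem 3.

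Assume (4). Grohe's theorem [9] states that, if FPT ≠ W[1], a recursively enumerable class of structures of bounded arity whose homomorphism problem into arbitrary structures is polynomial has cores of bounded treewidth. Apply it to the constant-free members of $\mathcal Y$ that use only $\Sigma$ and labels. An LGG in $\mathcal Y$ of members of $\mathcal X$ is of this form, because it subsumes them. Its core is equivalent to it and is therefore a bounded LGG w.r.t. $\mathcal X$. This gives (3). □

The assumption on two-variable clauses cannot simply be dropped. Labelled forests of rooted directed trees have unbounded pathwidth and are closed under LGG (cf. [11]). Theorem 4 shows how fragile this is: after adding the two-variable clauses, no enlargement of bounded treewidth has an LGG operator.

For sets defined by Gaifman graphs, two examples and a fixed vocabulary suffice.

**Theorem 5.** *Let $\mathcal G$ be a class of graphs of unbounded pathwidth. Let $\mathcal X$ be the set of constant-free clauses, over one binary predicate and eight labels, whose Gaifman graph is a subgraph of a member of $\mathcal G$. For every $m\ge2$ there are $A,B\in\mathcal X$, each with $m$ variables, all of whose bounded LGGs w.r.t. $\mathcal X$ have treewidth at least $m$. In particular, no set of bounded treewidth that contains $\mathcal T_1$ has an LGG operator, and so $\mathcal T_k$ has none for any $k\ge1$.*

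*Proof.* The labels are $p,p_0,p_1,p_2,q,q_0,q_1,q_2$. The clause $A$ has variables $x_1,\dots,x_m$. It contains $e(x_i,x_j)$ for $|i-j|\le1$, the literals $p_{i\bmod 3}(x_i)$ and $p(x_1)$, and all four $q$-labels on every variable. The clause $B$ is defined in the same way on $y_1,\dots,y_m$, with $p$ and $q$ exchanged. Both Gaifman graphs are paths, so $A,B\in\mathcal X$ by (G3).

Let $D$ be a bounded LGG, with $D\theta_A\subseteq A$ and $D\theta_B\subseteq B$. Colour a variable $v$ of $D$ by $(i,j)$ when $v\theta_A=x_i$ and $v\theta_B=y_j$. Let $H$ be the $m\times m$ grid and let $T$ be an $H$-tree. By enlarging $T$, we may assume that it has a vertex of colour $(1,1)$.

By (G3), some member of $\mathcal G$ has a subtree that contracts to $T$. Colour this subtree according to the contraction. Let $C$ have a literal $e(u,v)$ for each edge of the subtree. Give a vertex of colour $(i,j)$ the labels $p_{i\bmod3}$ and $q_{j\bmod 3}$, together with $p$ if $i=1$ and $q$ if $j=1$. Then $C\in\mathcal X$, and $C$ subsumes $A$ and $B$. So $Cf\subseteq D$ for some $f$.

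The substitution $f\theta_A$ sends a vertex of colour $(1,1)$ to $x_1$, because of the label $p$. Along an edge, the index of the image changes by at most one, and its residue modulo 3 is prescribed by a label. As $G(C)$ is connected, $f\theta_A$ sends every vertex of colour $(i,j)$ to $x_i$. Likewise $f\theta_B$ sends it to $y_j$. So $f$ preserves colours and $T$ appears in $G(D)$. Lemma 5 and (G1) give $\mathrm{tw}(D)\ge m$.

For the last statement, let $\mathcal G$ be the class of forests. □

## 6 No LGGs of Smaller Treewidth or Polynomial Size

In this section, $\Sigma$ consists of one binary predicate $e$, and $A_1,\dots,A_n$ are as in Section 5. These clauses belong to $\mathcal P_1$. Let $\mathcal X_k$ be the label-closed set of constant-free clauses in $\mathcal P_k$ that use only $e$ and labels.

**Theorem 6.** *Let $k\ge1$. A set $\mathcal Y$ with $\mathcal P_k\subseteq\mathcal Y\subseteq\mathcal T_w$ and an LGG operator exists if and only if $w\ge2k$.*

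*Proof.* Sufficiency is Theorem 2. For necessity, choose $n$ with $2^n\ge2k+1$, and let $D$ be an LGG of $A_1,\dots,A_n$ in $\mathcal Y$. It is a bounded LGG w.r.t. $\mathcal X_k$.

Let $C\in\mathcal X_k$ consist of the literals $e(v_s,v_{s'})$ with $1\le s<s'\le m$ and $s'-s\le k$. Colour $v_1,\dots,v_m$ cyclically with $2k+1$ colours, and let $f$ be given by Lemma 4. For large $m$ there are $i<j\le m-k+1$ with $f(v_{i+h})=f(v_{j+h})$ for $0\le h<k$. Since $f$ preserves colours, $j-i$ is a multiple of $2k+1$.

Let $(z_s)_{s\in\mathbb Z}$ be the sequence of period $j-i$ with $z_s=f(v_s)$ for $i\le s<j$. This equality then holds for $i\le s<j+k$. So $z_s$ and $z_{s+h}$ are adjacent in $G(D)$ for all $s$ and all $1\le h\le k$. The neighbours $z_{s\pm1},\dots,z_{s\pm k}$ of $z_s$ have $2k$ different colours. Thus $G(D)$ has a subgraph of minimum degree at least $2k$, and $w\ge2k$ by (G1). □

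The case $k=w=1$ recovers the treewidth-1 result of [12]. The next theorem explains why Theorem 2 needs names. Its proof adapts arguments from lower bounds on regular expressions [8,10].

**Theorem 7.** *Every bounded LGG of $A_1,\dots,A_n$ w.r.t. $\mathcal X_1$ of treewidth at most $w$ has at least $2^{2^n/(w+1)-1}$ variables. Consequently, no set of bounded treewidth that contains $\mathcal P_1$ has a binary LGG operator whose explicit output has polynomial length.*

*Proof.* Say that a coloured graph *reads* a word if the word is the colour sequence of a sequence of vertices in which consecutive vertices are equal or adjacent. Let $D$ be a bounded LGG as in the statement. Lemma 4, applied to paths, shows that $G(D)$ reads every word of colours.

We prove by induction on $|\Gamma|$ that a graph of treewidth at most $w$ that reads all words over a nonempty set $\Gamma$ has at least $2^{|\Gamma|/(w+1)-1}$ vertices. This is clear for $|\Gamma|\le w+1$. Otherwise, remove the separator given by (G2), and let $\Gamma'$ be $\Gamma$ without the colours of the separator. Each word over $\Gamma'$ is read within one remaining component. Some component reads all of them, since otherwise we could concatenate one missed word from each component. This component has at most half of the vertices, and $|\Gamma'|\ge|\Gamma|-(w+1)$. The bound follows by induction.

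If a binary operator had polynomial output length, applying it along a balanced tree would give an LGG of $A_1,\dots,A_n$ of length $2^{n^{O(1)}}$. This contradicts the bound for large $n$. □

Long paths are what forces this growth. Suppose that no Gaifman graph of a clause in $\mathcal X$ has a path on more than $d$ vertices. Depth-first search then gives decompositions of width at most $d-1$ and height at most $d$ with an empty root bag. By Lemma 1, $U^d_{d-1}(A\times B)$ is a bounded LGG of $A$ and $B$ w.r.t. $\mathcal X$, and it has polynomial size. This is essentially the familiar bounded-treedepth case (cf. [19]).

## 7 Conclusions

The negative results of [12] concern sets that must already contain the LGGs of their members. Allowing the set to grow changes the answer. Every set of function-free clauses of bounded pathwidth lies in a lattice of finite clauses of bounded treewidth, with polynomial-time binary LGG and θ-subsumption on names. For label-closed sets containing the two-variable clauses, bounded pathwidth is also necessary. In the worst case, pathwidth $k$ costs treewidth exactly $2k$.

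Two limitations remain. Names are products, so they can still grow exponentially with the number of examples, as Plotkin's LGG does. Also, $\mathcal Y_k$ is defined by a diagonal construction, and we do not know whether a set with the same properties has a simple syntactic description. It would also be interesting to extend the classification to unbounded arities, where treewidth no longer characterizes tractable θ-subsumption.
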